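# Polylogarithmic iteration bounds for shrinking projection algorithms for split problems in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shrinking projection algorithms when the input space has finite dimension $d$. For a consistent split feasibility problem with multiple output sets, the algorithm that adds a supporting half-space of the most violated constraint reaches residual $\varepsilon$ within $O(\log^d(1/\varepsilon))$ iterations. No regularity of the closed convex sets is needed, and the exponent $d$ is exact in the worst case for every fixed $d$. For split systems of cocoercive equations with a linear error bound, an algorithm that selects the deepest cut converges in norm at the rate $\exp(-cn^{1/d})$. Under the same error bound, the cyclic algorithm of Huyen, Ha and Tuyen, run without inertia, can need $\Omega(\varepsilon^{-1/9})$ iterations in $\mathbb R^3$. Our argument also gives polylogarithmic bounds in fixed dimension for Kelley's method with lexicographic tie-breaking and for the fully corrective Frank–Wolfe method.

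*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K05, 90C25.

*Key words and phrases.* Shrinking projection method, split feasibility problem, cocoercive operator, cutting planes, convergence rate.

## 1. Introduction

We consider the split common solution problem for monotone operator equations (SCSP-MOE) of [8, 9], with a finite-dimensional input space. Its data are as follows.

- **(O1)** For $i\in J=\{0,\dots,N\}$, $H_i$ is a real Hilbert space and $f_i\in H_i$. The dimension $d=\dim H_0\ge1$ is finite.
- **(O2)** Each $F_i:H_i\to H_i$ is $\gamma_i$-cocoercive.
- **(O3)** Each $L_i:H_0\to H_i$ is bounded and linear, and $L_0=I$.
- **(O4)** The set $\Xi=\{p\in H_0: F_i(L_ip)=f_i \text{ for all } i\in J\}$ is nonempty.

The set $\Xi$ is closed and convex. Given $x_0\in H_0$, we seek $x^\dagger=P_\Xi(x_0)$. We write
$$R=\|x^\dagger-x_0\|,\qquad \ell=\max_i\|L_i\|,\qquad \gamma=\min_i\gamma_i .$$
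Taking $F_i=I-P_{Q_i}$ and $f_i=0$, with $Q_i\subset H_i$ closed and convex, gives the split feasibility problem with multiple output sets (SFP-MOS) of [17].

The shrinking projection method of Takahashi, Takeuchi and Kubota [20] collects half-spaces that contain $\Xi$ and projects $x_0$ onto their intersection. It is a relative of the cutting-plane method of Cheney and Goldstein [7] and Kelley [10]. Huyen, Ha and Tuyen [9] adapted it to the SCSP-MOE. Let $S_i(y)$ be the solution $z$ of
$$z+L_i^*\bigl(F_i(L_iz)-f_i\bigr)=y. \tag{1.1}$$
With the inertial parameters set to zero, their Algorithm 2 reads
$$z_n=S_{c(n)}(x_n),\qquad C_{n+1}=\{a\in C_n:\|z_n-a\|\le\|x_n-a\|\},\qquad x_{n+1}=P_{C_{n+1}}(x_0), \tag{1.2}$$
where $C_0=H_0$ and $c$ is an index control, such as $c(n)=n \bmod (N+1)$. Their aim is a faster method, and they prove strong convergence without a rate. In their experiment in $\mathbb R^5$, each further correct digit costs the inertial shrinking algorithm between 9 and 14 iterations [9, Table 2].

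The general estimates known to us are far weaker than this behaviour suggests. The inequality $\sum_n\|x_{n+1}-x_n\|^2\le R^2$ leads to $O(\varepsilon^{-2})$ iterations, and the compactness argument of [10] leads to $O(\varepsilon^{-d})$. Power rates are also what is available for Haugazeau's method [15], for Halpern's method under Hölder error bounds [3], and for cyclic projections onto semialgebraic sets [6]. Geometric rates for cutting-plane methods and their duals have been proved under extra structure, such as a strongly convex constraint [21] or polyhedrality [13]. The standard bad example for Kelley's method [14, Section 3.3.2] needs a number of iterations that is exponential in $d$, but the bound is only linear in $\log(1/\varepsilon)$. This leaves two questions.

- **(Q1)** How many iterations does the shrinking projection method need in a fixed dimension, for arbitrary convex sets?
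- **(Q2)** Is the same speed available if one projects after every single operator, as in (1.2)?

For the SFP-MOS and the supporting half-space of the most violated constraint, the worst-case answer to (Q1) is
$$\Theta\bigl(\log^d(\ell R/\varepsilon)\bigr).$$
This counts the iterations until the residual first falls below $\varepsilon$, and the constants depend only on $d$ (Theorems 3.3 and 4.1). For the SCSP-MOE with a linear error bound, selecting the deepest cut gives $\|x_n-x^\dagger\|\le C\exp(-cn^{1/d})$ (Theorem 3.2). That algorithm permits safeguarded multi-step inertia and uses neither $\|L_i\|$ nor $\gamma_i$. The answer to (Q2) is negative for this class: no uniform rate better than a power of $n$ holds for (1.2) in $\mathbb R^3$ (Theorem 4.2).

These results concern fixed $d$ and small $\varepsilon$. Our constants grow rapidly with $d$, and we do not count the cost of projecting onto $C_n$. Methods of a different type, such as the ellipsoid method, have better oracle complexity [14]. Our purpose is to determine the speed of the shrinking projection method itself.

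Section 2 collects the tools. Section 3 proves a counting theorem for cutting planes and applies it to two shrinking algorithms and two related methods. Section 4 contains the lower bounds.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $\operatorname{dist}(x,C)=\|x-P_Cx\|$.

**Definition 2.1.** An operator $F$ is *$\gamma$-cocoercive* on a set $D$ if
$$\langle Fx-Fy,x-y\rangle\ge\gamma\|Fx-Fy\|^2\quad\text{for all } x,y\in D.$$
Such an operator is $\gamma^{-1}$-Lipschitz continuous.

**Lemma 2.1** (see [4, 19]).

(i) *If $p\in C$, then $\|x-P_Cx\|^2+\|p-P_Cx\|^2\le\|x-p\|^2$.*

(ii) *Let $C$ be defined by finitely many affine inequalities $M_i\le0$. A point $y\in C$ equals $P_Cx$ if and only if $x-y$ is a nonnegative combination of those gradients $\nabla M_i$ for which $M_i(y)=0$.*

**Lemma 2.2.** *Let $P\subset\mathbb R^d$ be a nonempty polytope. Let $M_i$ be finitely many affine functions that are all nonpositive at some point of $\mathbb R^d$. If $\max_iM_i>0$ on $P$, then there are an index set $I$ with $1\le|I|\le d$ and numbers $\lambda_i>0$ such that $\sum_{i\in I}\lambda_iM_i>0$ on $P$.*

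*Proof.* The sets $P$ and $\{M_i\le0\}$ have empty intersection. By Helly's theorem [19], so does a subfamily of at most $d+1$ of them. This subfamily must contain $P$, so $\min_P\max_{i\in I}M_i>0$ for some $I$ with $|I|\le d$. The minimax theorem gives the weights, and we discard those that vanish. □

**Lemma 2.3.** *A $1$-cocoercive operator $F:D\to\mathbb R^d$, $D\subset\mathbb R^d$, has a $1$-cocoercive extension to $\mathbb R^d$.*

*Proof.* The operator $F$ is $1$-cocoercive exactly when $I-2F$ is nonexpansive, and nonexpansive maps extend by Kirszbraun's theorem [11]. □

**Lemma 2.4** (see [9, Propositions 3.1 and 3.2]). *Equation (1.1) has a unique solution $z=S_i(y)$. For every $p\in\Xi$,*
$$\langle y-z,z-p\rangle\ge\gamma\|F_i(L_iz)-f_i\|^2,\qquad \|z-p\|^2+\|y-z\|^2\le\|y-p\|^2 .$$

The first inequality is the cocoercivity of $F_i$ at $L_iz$ and $L_ip$, and it implies the second.

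## 3. Main results

Throughout, we put
$$A(d,\kappa)=(d+1)(10\kappa d^2)^{d+1}.$$

### 3.1. A counting theorem for cutting planes

**Theorem 3.1.** *Let $n\ge1$ and $\kappa\ge1$. Let $x_0,\dots,x_n\in\mathbb R^d$ satisfy $\|x_j-x_0\|\le r$. Let $M_0,\dots,M_{n-1}$ be $\beta$-Lipschitz affine functions with $h_j:=M_j(x_j)>0$. Assume that*

- **(C1)** *$M_i(x_j)\le0$ for $0\le i<j\le n$;*
- **(C2)** *$M_i(x_j)\le\kappa h_j$ for $0\le j<i<n$;*
- **(C3)** *$\max_{i<m}M_i>0$ on $\operatorname{conv}\{x_0,\dots,x_{m-1}\}$ for $1\le m\le n$.*

*Then*
$$\min_{j<n}h_j\le4\beta r\,2^{-n^{1/d}/A(d,\kappa)}. \tag{3.1}$$

*Proof.* Put $\varepsilon=\min_{j<n}h_j$. By (C1) and (C2),
$$M_i(x_j)\le\kappa h_j\quad\text{for all } i,j<n. \tag{3.2}$$
For $0\le s\le i<n$, call the index $i$ *$s$-balanced* if
$$|M_i(x_j)|\le\kappa d\,h_j\quad\text{for all } j \text{ with } s\le j\le i .$$
We show that there are few balanced indices, and that every index is reached through at most $d$ of them.

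**Claim 1.** *For each $s$, the number $K_s$ of $s$-balanced indices satisfies*
$$K_s+1\le A(d,\kappa)\log_2(4\beta r/\varepsilon).$$

Define vectors in $\mathbb R^{d+1}$ by
$$a_i=\Bigl(\frac{\nabla M_i}{\beta},\frac{M_i(x_0)}{\beta r}\Bigr),\qquad v_j=\frac{\beta}{h_j}\,(x_j-x_0,\ r).$$
Then $\langle a_i,v_j\rangle=M_i(x_j)/h_j$. The function $M_i$ vanishes somewhere on the segment $[x_i,x_n]$. Hence $|M_i(x_0)|\le\beta r$ and $h_i\le2\beta r$. So all coordinates of $a_i$ lie in $[-1,1]$, and $\|v_j\|\le\Gamma$, where $\Gamma:=2\beta r/\varepsilon\ge1$.

We use the basis exchange that underlies barycentric spanners [2]. Go through the $s$-balanced indices in increasing order, maintaining a basis $b_1,\dots,b_{d+1}$ of $\mathbb R^{d+1}$ that is initially the standard one. At the index $k$, write $v_k=\sum_l c_{k,l}b_l$. If some $|c_{k,l}|>2$, replace one such $b_l$ by $v_k$, and call $k$ an exchange.

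Each exchange more than doubles $|\det(b_1,\dots,b_{d+1})|$. By Hadamard's inequality this determinant never exceeds $\Gamma^{d+1}$. So there are at most $E:=(d+1)\log_2\Gamma$ exchanges.

Now let $k<k'$ be $s$-balanced indices that are not exchanges and have no exchange between them. They are expanded in the same basis. Each basis vector is either a standard one or some $v_j$ with $s\le j<k$, so $|\langle a_k,b_l\rangle|\le\kappa d$. By (C1),
$$1\le\langle a_k,v_k-v_{k'}\rangle\le\kappa d(d+1)\max_l|c_{k,l}-c_{k',l}| .$$
The coefficient vectors lie in $[-2,2]^{d+1}$. Comparing volumes of cubes, a run without exchanges has at most $B:=(1+4\kappa d(d+1))^{d+1}$ indices. Therefore
$$K_s+1\le(E+1)(B+1)\le(d+1)\log_2(2\Gamma)\,(10\kappa d^2)^{d+1},$$
which proves the claim.

**Claim 2.** *For each $m\in\{1,\dots,n\}$ there is a chain*
$$-1=i_0<i_1<\dots<i_p=m-1,\qquad 1\le p\le d,$$
*in which $i_q$ is $(i_{q-1}+1)$-balanced for $1\le q\le p$.*

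By (C1), (C3) and Lemma 2.2, there are $I\subset\{0,\dots,m-1\}$ with $|I|\le d$ and weights $\lambda_i>0$ such that $\sum_{i\in I}\lambda_iM_i(x_j)>0$ for all $j<m$. Fix $s\le m-1$ and put $I_s=\{i\in I:i\ge s\}$. For $j\ge s$, the terms with $i<s$ are nonpositive by (C1). Hence
$$\sum_{i\in I_s}\lambda_iM_i(x_j)>0\qquad(s\le j<m).$$
In particular, $I_s\ne\emptyset$. Let $k\in I_s$ have the largest weight. By (3.2),
$$\lambda_kM_k(x_j)>-\kappa h_j\sum_{i\in I_s\setminus\{k\}}\lambda_i\ge-(d-1)\lambda_k\kappa h_j\qquad(s\le j<m).$$
Together with (3.2), this shows that $k$ is $s$-balanced.

Apply this with $s=0$ to obtain $i_1$. If $i_1<m-1$, apply it with $s=i_1+1$ to obtain $i_2$, and so on. The indices increase and belong to $I$, so they reach $m-1$ after at most $d$ steps.

**Claim 3.** *Inequality (3.1) holds.*

Let $K=\max_sK_s$. There are at most $K^p$ chains of length $p$, and a chain determines $m$. Thus
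$$n\le K+K^2+\dots+K^d\le(K+1)^d\le\bigl(A(d,\kappa)\log_2(4\beta r/\varepsilon)\bigr)^d .$$
Solving for $\varepsilon$ gives (3.1). □

For $d=1$ and exact linearizations of a convex function, a logarithmic bound of this kind is familiar from the analysis of Newton's method in [16].

Conditions (C1) and (C3) are automatic for shrinking projections.

**Proposition 3.1.** *Let $M_0,\dots,M_{n-1}$ be affine functions that are nonpositive on $\Xi$. Put $C_j=\{a:M_i(a)\le0\text{ for all }i<j\}$ and $x_j=P_{C_j}(x_0)$, and suppose that $M_j(x_j)>0$ for $j<n$. Then (C1) and (C3) hold, both $\|x_j-x_0\|$ and $\|x_j-x^\dagger\|$ are at most $R$, and*
$$\|x_n-x^\dagger\|^2\le2R\min_{j\le n}\operatorname{dist}(x_j,\Xi). \tag{3.3}$$

*Proof.* Condition (C1) is clear. If $j<m$, then $x_m\in C_j$ and $x_m\neq x_j$, so $\|x_j-x_0\|<\|x_m-x_0\|$. Thus $\operatorname{conv}\{x_0,\dots,x_{m-1}\}$ lies in the open ball of radius $\|x_m-x_0\|$ about $x_0$. This ball misses $C_m$, which gives (C3).

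Since $x^\dagger\in C_j$, Lemma 2.1(i) gives $\|x_j-x_0\|^2+\|x_j-x^\dagger\|^2\le R^2$. For $j\le n$ it follows that
$$\|x_n-x^\dagger\|^2\le R^2-\|x_j-x_0\|^2\le2R\bigl(R-\|x_j-x_0\|\bigr)\le2R\operatorname{dist}(x_j,\Xi).\qquad\square$$

### 3.2. A shrinking projection algorithm for the SCSP-MOE

The next algorithm takes the implicit step and the inertial point from [9], and the farthest-point rule from parallel hybrid methods such as [1].

**Algorithm 1.**

**Step 1.** Choose $k\ge0$ and arbitrary real numbers $\varrho_{t,n}$, $1\le t\le k$. Put $x_{-k}=\dots=x_{-1}=x_0$, $C_0=H_0$ and $n=0$.

**Step 2.** Compute $y_n=x_n+\sum_{t=1}^k\varrho_{t,n}(x_{n+1-t}-x_{n-t})$.

**Step 3.** Among the points $S_i(y_n)$, $i\in J$, let $z_n$ be one farthest from $y_n$. If $\|y_n-x_n\|>\frac14\|y_n-z_n\|$, reset $y_n=x_n$ and recompute $z_n$. If $z_n=y_n$, stop.

**Step 4.** Put $C_{n+1}=\{a\in C_n:\|z_n-a\|\le\|y_n-a\|\}$.

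**Step 5.** Compute $x_{n+1}=P_{C_{n+1}}(x_0)$, increase $n$ by one and return to Step 2.

When an algorithm stops, we continue its sequence as a constant one.

**Theorem 3.2.** *Assume (O1)–(O4) and the error bound*
$$\operatorname{dist}(x,\Xi)\le\kappa_0\max_{i\in J}\|F_i(L_ix)-f_i\|\qquad\text{whenever }\|x-x_0\|\le2R. \tag{3.4}$$
*Put $\kappa=1+4\kappa_0(\kappa_0+2\ell)/\gamma$. Then Algorithm 1 satisfies*
$$\|x_n-x^\dagger\|\le\sqrt{8\kappa}\,R\;2^{-n^{1/d}/(2A(d,\kappa))}\qquad(n\ge1).$$

*Proof.* By Lemma 2.4, $\Xi\subset C_n$. Hence $\|x_n-x_0\|\le R$ and $\operatorname{dist}(x_n,\Xi)\le R$ by Lemma 2.1(i). Put $t_n=\|y_n-z_n\|$. After Step 3 we have $\|y_n-x_n\|\le t_n/4$.

**Claim 1.** *We have $\operatorname{dist}(x_n,\Xi)\le\kappa t_n/4$.*

Let $D=\operatorname{dist}(y_n,\Xi)$. Lemma 2.4 gives $t_n\le D\le R+t_n/4$. So $\|y_n-x_n\|\le R/3$, and (3.4) applies at $y_n$.

Lemma 2.4 with $p=P_\Xi(y_n)$ also gives $\gamma\|F_i(L_iS_i(y_n))-f_i\|^2\le t_nD$ for each $i$. Since $F_i\circ L_i$ is $(\ell/\gamma)$-Lipschitz,
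$$D\le\kappa_0\sqrt{\frac{t_nD}{\gamma}}+\frac{\kappa_0\ell t_n}{\gamma}\le\frac D2+\frac{\kappa_0^2t_n}{2\gamma}+\frac{\kappa_0\ell t_n}{\gamma}.$$
Thus $D\le(\kappa-1)t_n/4$, and the claim follows.

If the algorithm stops at $x_n$, Claim 1 gives $x_n\in\Xi$, so $x_n=x^\dagger$. We may therefore assume that $t_j>0$ for $j<n$.

**Claim 2.** *The cuts satisfy (C2).*

The half-space added at step $j$ is $\{M_j\le0\}$, where
$$M_j(a)=\frac{\langle y_j-z_j,a-y_j\rangle}{t_j}+\frac{t_j}2 .$$
We have $h_j=M_j(x_j)\ge t_j/4$. Each $M_i$ is $1$-Lipschitz and nonpositive on $\Xi$. Hence
$$M_i(x_j)\le\operatorname{dist}(x_j,\Xi)\le\kappa h_j .$$

Proposition 3.1 and Theorem 3.1 now give
$$\min_{j<n}\operatorname{dist}(x_j,\Xi)\le4\kappa R\,2^{-n^{1/d}/A(d,\kappa)}.$$
Inequality (3.3) completes the proof. □

**Remark 3.1.** Condition (3.4) holds for some $\kappa_0$ if all spaces are finite-dimensional and the $F_i$ are piecewise affine [18].

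**Remark 3.2.** The last part of the proof also applies to the original method of [20] in $\mathbb R^d$. There $y_n=x_n$ and $z_n=\alpha_nx_n+(1-\alpha_n)Tx_n$, with $T$ nonexpansive and $0\le\alpha_n\le\alpha<1$. If $\operatorname{Fix}T\neq\emptyset$ and $\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa_0\|x-Tx\|$ for $\|x-x_0\|\le R$, the same estimate holds with $\kappa=\max\{1,2\kappa_0/(1-\alpha)\}$.

### 3.3. The split feasibility problem with multiple output sets

For the SFP-MOS no error bound is needed, because the residual
$$\rho(x)=\max_{i\in J}\operatorname{dist}(L_ix,Q_i)$$
is convex.

**Algorithm 2.**

**Step 1.** Choose $\theta\in(0,1]$. Put $C_0=H_0$ and $n=0$.

**Step 2.** If $\rho(x_n)=0$, stop. Otherwise choose an index $i_n$ attaining $\rho(x_n)$, and put $q_n=L_{i_n}x_n-P_{Q_{i_n}}(L_{i_n}x_n)$.

**Step 3.** Put $C_{n+1}=\{a\in C_n:\langle q_n,L_{i_n}(a-x_n)\rangle+\theta\|q_n\|^2\le0\}$.

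**Step 4.** Compute $x_{n+1}=P_{C_{n+1}}(x_0)$, increase $n$ by one and return to Step 2.

The choice $\theta=1$ uses the supporting half-space of $Q_{i_n}$. When $L_i=I$ for all $i$, the choice $\theta=1/2$ gives the usual bisector between $x_n$ and its projection.

**Theorem 3.3.** *Let $\dim H_0=d$, and let the $Q_i$ be arbitrary closed convex sets with $\Xi\ne\emptyset$. Put $A=A(d,1/\theta)$. For every $n\ge1$, Algorithm 2 satisfies*
$$\min_{j<n}\rho(x_j)\le\frac{4\ell R}{\theta}\,2^{-n^{1/d}/A}. \tag{3.5}$$
*If, in addition, $\operatorname{dist}(x,\Xi)\le\kappa_0\rho(x)^\alpha$ for some $\alpha>0$ whenever $\|x-x_0\|\le R$, then*
$$\|x_n-x^\dagger\|^2\le2\kappa_0R\Bigl(\frac{4\ell R}{\theta}\Bigr)^{\alpha}2^{-\alpha n^{1/d}/A}. \tag{3.6}$$

*Proof.* We may assume that $\rho(x_j)>0$ for $j<n$. Put
$$M_j(a)=\frac{\langle q_j,L_{i_j}(a-x_j)\rangle}{\|q_j\|}+\theta\|q_j\| .$$
This function is $\ell$-Lipschitz, and $h_j=\theta\rho(x_j)$. The vector $q_j$ is an outer normal to $Q_{i_j}$ at $P_{Q_{i_j}}(L_{i_j}x_j)$, so
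$$M_j(a)\le\frac{\langle q_j,\ L_{i_j}a-P_{Q_{i_j}}(L_{i_j}x_j)\rangle}{\|q_j\|}\le\operatorname{dist}(L_{i_j}a,Q_{i_j})\le\rho(a).$$
Thus $M_j\le0$ on $\Xi$, and (C2) holds with $\kappa=1/\theta$. Proposition 3.1 and Theorem 3.1 give (3.5), and then (3.3) gives (3.6). □

**Remark 3.3.** The bound (3.5) depends on neither the shapes nor the number of the sets. If the $Q_i$ are semialgebraic subsets of Euclidean spaces, the additional hypothesis of (3.6) always holds, by the Łojasiewicz inequality [5, Corollary 2.6.7]. The iterates then converge faster than every power of $n$, even when the sets meet tangentially.

**Remark 3.4.** The space $H_0$ may be infinite-dimensional if all vectors $L_i^*(F_i(L_ix)-f_i)$ lie in a subspace $V$ of dimension $d$. The iterates then stay in $x_0+V$, and Theorem 3.1 applies there. The problem in $L^2[0,1]$ considered in [9, Example 4.3] is of this kind, with $d=4$.

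### 3.4. Two related methods

**Corollary 3.1** (Kelley's method). *Let $S\subset\mathbb R^d$ be compact and convex, with diameter $D$. Let $\varphi,G:\mathbb R^d\to\mathbb R$ be convex, with $G\le0$ somewhere on $S$. Let $x_n$ be the lexicographically least minimizer of $\varphi$ over*
$$\{x\in S: G(x_i)+\langle s_i,x-x_i\rangle\le0\text{ for all } i<n\},$$
*where $s_i\in\partial G(x_i)$ and $\|s_i\|\le\beta$. Then no $\varphi(x_j)$ exceeds $\min\{\varphi(x):x\in S,\ G(x)\le0\}$, and*
$$\min_{j<n}G(x_j)\le4\beta D\,2^{-n^{1/d}/A(d,1)}\qquad(n\ge1).$$

*Proof.* The first assertion holds because each subproblem is a relaxation. For the second, assume that $G(x_j)>0$ for $j<n$. The linearizations satisfy (C1) and (C2) with $\kappa=1$.

Order $S$ by the value of $\varphi$, breaking ties lexicographically. The set of points strictly preceding $x_m$ is convex. It contains $x_0,\dots,x_{m-1}$, and it contains no feasible point of the $m$-th subproblem. This gives (C3). □

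Some rule for ties is necessary. Take $\varphi=0$, $S=[-2,2]^2$ and $G(x)=\|x\|-1$, and always choose a feasible point of largest norm. The $n$-th feasible set is a polygon with at most $n+4$ sides that contains the unit disc. Hence $G(x_n)\ge\sec(\pi/(n+4))-1$, which is of order $n^{-2}$.

**Corollary 3.2** (fully corrective Frank–Wolfe method). *Let $S\subset\mathbb R^d$ be compact and convex, with diameter $D$. Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with $\|\nabla f\|\le\beta$ on $S$. Given $x_0\in S$, let $v_n$ minimize $\langle\nabla f(x_n),\cdot\rangle$ over $S$, and let $x_{n+1}$ minimize $f$ over $\operatorname{conv}\{x_0,v_0,\dots,v_n\}$. Then*
$$f(x_n)-\min_Sf\le16\beta D\,2^{-n^{1/(d+1)}/A(d+1,1)}\qquad(n\ge1).$$

*Proof.* Normalize so that $x_0=0$ and $D=1$. Put $w_j=\nabla f(x_j)$. In $\mathbb R^{d+1}$, consider the points and functions
$$X_j=(w_j,\langle w_j,x_j\rangle),\qquad M_i(w,t)=t-\langle w,v_i\rangle .$$
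Then $M_i(X_j)=\langle w_j,x_j-v_i\rangle$ and $h_j\ge f(x_j)-\min_Sf$. Since $f(x_j)$ is nonincreasing, we may assume that $h_j>0$ for $j<n$. In that case $f(x_0)>\dots>f(x_n)$.

The optimality of $x_j$ gives (C1) and $\langle w_j,x_j\rangle\le0$. The choice of $v_j$ gives (C2) with $\kappa=1$. Write $x_m=\sum_{i<m}\mu_iv_i$ with $\mu_i\ge0$ and $\sum\mu_i\le1$. For $j<m$,
$$\sum_{i<m}\mu_iM_i(X_j)\ge\langle w_j,x_j-x_m\rangle\ge f(x_j)-f(x_m)>0,$$
which gives (C3). The functions $M_i$ are $\sqrt2$-Lipschitz and $\|X_j-X_0\|\le2\sqrt2\,\beta$, so Theorem 3.1 yields the estimate. □

## 4. Worst-case examples

The examples in this section depend on the target accuracy. They bound the worst case over a class of problems.

### 4.1. The exponent $d$ is exact

**Definition 4.1.** A *$(T,\Lambda)$-staircase* in $\mathbb R^d$ consists of points $y_0=0,y_1,\dots,y_T$ and affine functions $M_0,\dots,M_{T-1}$, with gradients $g_i$, such that:

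- **(S1)** each $y_j$ is the point of least norm in $\{y:M_i(y)\le0\text{ for all }i<j\}$;
- **(S2)** $M_j(y_j)\ge1/\Lambda$ and $M_i(y_j)\le\frac12M_j(y_j)$ for $j<T$ and $i\ne j$;
- **(S3)** $\|y_j\|\le1$ and $\|g_i\|\le1$, and there is a unit vector $u$ with $\langle g_i,u\rangle\ge1/\Lambda$ for all $i$.

We raise the dimension by placing $m$ small copies of a staircase along a parabola. The nesting is in the spirit of the Klee–Minty construction [12].

**Proposition 4.1.** *For all integers $d,m\ge1$ there is a $(T,\Lambda)$-staircase in $\mathbb R^d$ with $T\ge m^d$ and $\Lambda=2^{11\cdot2^dm}$.*

*Proof.* For $d=1$, take
$$T=m,\qquad y_j=\frac jm,\qquad M_j(y)=4^{-j}\Bigl(\frac{j+1}m-y\Bigr),\qquad u=-1 .$$
Since $(q+1)4^{-q}\le1/2$ for $q\ge1$, this is an $(m,2^{3m})$-staircase.

Let $d\ge2$, and let a $(T,\Lambda)$-staircase in $\mathbb R^{d-1}$ be given. We construct a $(T',2^{19m}\Lambda^2)$-staircase in $\mathbb R^d$ with $T'\ge mT$. The quantity $\log_2\Lambda+19m$ then doubles at each step and equals $22m$ for $d=1$. This suffices, because $\Lambda$ may always be increased.

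After an orthogonal transformation, $u$ is the first coordinate vector. Write $y=(y^1,y')$ and $g_i=(g_i^1,g_i')$, so that $g_i^1\ge1/\Lambda$. Each $M_i$ vanishes somewhere in the unit ball, so $|M_i(0)|\le1$.

Write points of $\mathbb R^d$ as $x=(\xi_1,\xi_2,x')$, and put
$$\sigma=\frac1{9m\Lambda},\qquad p_k=(k,k^2,0)\quad(0\le k\le m+1).$$
For $1\le k\le m$, define
$$\tau_k=\frac{(k,-1,0)}{\sqrt{1+k^2}},\qquad\omega_k=\frac{2k^2+1}{\sqrt{1+k^2}},\qquad W_k(x)=\frac{2k\xi_1-\xi_2-k^2}{\omega_k}.$$
Direct computation gives
$$\omega_k\le3m,\qquad\|\nabla W_k\|\le2,\qquad W_k(p_l)=-\frac{(k-l)^2}{\omega_k},\qquad\nabla W_k=\tau_k+c_kp_k\ \text{ with } c_k>0 .$$
The map $E_ky=y^1\tau_k+(0,0,y')$ is a linear isometry of $\mathbb R^{d-1}$ onto $p_k^\perp$. The $k$-th copy of the given staircase consists of the points and functions
$$X_{k,j}=p_k+\sigma E_ky_j,\qquad M_{k,i}(x)=g_i^1W_k(x)+\langle g_i',x'\rangle+\sigma M_i(0).$$
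They satisfy
$$M_{k,i}(X_{k,j})=\sigma M_i(y_j),\qquad\nabla M_{k,i}=E_kg_i+g_i^1c_kp_k,\qquad\|\nabla M_{k,i}\|\le2. \tag{4.1}$$
To pass from one copy to the next, we use
$$V_k(x)=\frac{\langle p_k,p_k-x\rangle}{\|p_k\|},\qquad w_k=32^{-k}\frac\sigma\Lambda\qquad(1\le k\le m+1).$$
The new sequence of points is
$$0;\quad X_{1,0},\dots,X_{1,T};\quad\dots;\quad X_{m,0},\dots,X_{m,T};\quad p_{m+1}.$$
We attach the function $w_1V_1$ to $0$, the function $M_{k,j}$ to $X_{k,j}$ for $j<T$, and the function $w_{k+1}V_{k+1}$ to $X_{k,T}$. There are $T'=1+m(T+1)$ functions.

**Claim 1.** *Let $\|x-p_l\|\le\sigma$, where $0\le l\le m+1$. Then:*

(a) *$M_{k,i}(x)\le0$ for $k\ne l$, and $V_k(x)\le0$ for $k<l$;*

(b) *$V_{l+1}(x)\ge\frac89(l+1)$ if $l\le m$;*

(c) *$w_kV_k(x)\le\sigma/(2\Lambda)$ for $k>l$, and $w_kV_k(x)\le\frac12w_{l+1}V_{l+1}(x)$ for $k\ge l+2$.*

For $k\ne l$ we have $M_{k,i}(x)\le-1/(3m\Lambda)+3\sigma=0$. Next,
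$$V_k(p_l)=\frac{(k-l)\bigl(1+k(k+l)\bigr)}{\sqrt{1+k^2}}$$
has the sign of $k-l$ and absolute value at least $k|k-l|$. Since $V_k$ is $1$-Lipschitz and $\sigma\le1/9$, this proves (a) and (b).

For $k=l+q$ with $q\ge1$, we have $k\le q(l+1)$, and so
$$V_k(x)\le\|p_k-p_l\|+\sigma\le3qk\le\min\{3k^2,\ 3q^2(l+1)\}.$$
Now (c) follows from (b), from $3k^2\,32^{-k}\le\frac12$, and from $4q^2\,32^{1-q}\le\frac12$ for $q\ge2$.

**Claim 2.** *The new sequence satisfies (S1).*

By Claim 1(a), (4.1) and $V_k(X_{k,j})=0$, each point satisfies all earlier inequalities. By Lemma 2.1(ii), $-y_j=\sum_i\lambda_ig_i$, where $\lambda_i\ge0$ and the sum runs over the indices $i<j$ with $M_i(y_j)=0$. By (4.1),
$$-X_{k,j}=\sigma\sum_i\lambda_i\nabla M_{k,i}+\Bigl(1+\sigma c_k\sum_i\lambda_ig_i^1\Bigr)\|p_k\|\,\nabla V_k .$$
This is a nonnegative combination of gradients of earlier functions that vanish at $X_{k,j}$. So $X_{k,j}$ is the required point of least norm. The last point $p_{m+1}$ already has least norm in the half-space $\{V_{m+1}\le0\}$.

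**Claim 3.** *After rescaling, (S2) and (S3) hold with the constant $2^{19m}\Lambda^2$.*

At $X_{k,j}$ with $j<T$, the attached function has the value $\sigma M_j(y_j)\ge\sigma/\Lambda$. By (4.1) and Claim 1, every other function is at most half as large there.

At $0$ and at $X_{k,T}$, all the functions $M_{k',i}$ are nonpositive. The attached function has value at least $w_{m+1}/2$, and by Claim 1 every other function is at most half as large.

Let $u'=(0,-1,0)$. Then
$$\langle\nabla M_{k,i},u'\rangle=\frac{g_i^1}{\omega_k}\ge3\sigma,\qquad\langle w_k\nabla V_k,u'\rangle\ge\frac{w_k}2,$$
and both quantities are at least $w_{m+1}/2$. All gradients have norm at most $2$, and all points have norm at most $b:=2(m+1)^2$.

Divide the points by $b$, and replace each function $M$ by $x\mapsto M(bx)/(2b)$. This preserves (S1) and gives a staircase with the constant
$$\frac{4b}{w_{m+1}}=72\,m(m+1)^2\,32^{m+1}\Lambda^2\le2^{19m}\Lambda^2 .\qquad\square$$

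**Theorem 4.1.** *Let $d,m\ge1$ and $\Lambda=2^{11\cdot2^dm}$. Consider Algorithm 2 with $\theta=1$.*

(i) *There is a consistent SFP-MOS with $H_0=\mathbb R^d$, $N=1$, $\ell=1$ and $R\le1$ such that $\rho(x_j)\ge1/(3\Lambda)$ for all $j<m^d$.*

(ii) *There is a consistent SFP-MOS with $H_0=\mathbb R^{d+1}$, $N=1$, $\ell=1$ and $\operatorname{dist}(\cdot,\Xi)\le3\rho$ such that $\rho(x_j)\ge R/(16\Lambda^2)$ for all $j<m^d$.*

*Proof.* Take the staircase of Proposition 4.1. Put $h_j=M_j(y_j)$ and
$$Q=\{(y,t)\in\mathbb R^d\times\mathbb R: M_i(y)\le2t\text{ for all } i\}.$$
For $j<T$, the projection of $(y_j,0)$ onto the half-space $\{M_j(y)\le2t\}$ is
$$(y_j-\mu g_j,\ 2\mu),\qquad\mu=\frac{h_j}{\|g_j\|^2+4}\ge\frac{h_j}5 .$$
At this point, for $i\ne j$, we have $M_i(y)-2t\le h_j/2+\mu-4\mu<0$. So this point is $P_Q(y_j,0)$. The corresponding supporting half-space is $\{M_j(y)\le2t\}$, and
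$$\operatorname{dist}\bigl((y_j,0),Q\bigr)\ge\frac1{\sqrt5\,\Lambda}. \tag{4.2}$$

(i) Take $Q_0=\mathbb R^d$, $Q_1=Q$, $L_1y=(y,0)$ and $x_0=0$. Then $y_T\in\Xi$, so $R\le1$. At $y_j$, Algorithm 2 adds the inequality $M_j\le0$. By (S1), $x_j=y_j$ for all $j\le T$, and (4.2) gives the assertion.

(ii) Take $Q_0=\{(y,t):t\ge0\}$, $L_1=\frac12I$, $Q_1=\frac12Q$ and $x_0=(0,-2\Lambda)$. Both $Q_0$ and $Q$ are epigraphs of $\frac12$-Lipschitz functions. Moving vertically therefore shows that
$$\operatorname{dist}(x,\Xi)\le\tfrac{\sqrt5}2\max\{\operatorname{dist}(x,Q_0),\operatorname{dist}(x,Q)\}\le3\rho(x).$$
Since $(y_T,0)\in\Xi$, we have $R\le3\Lambda$. At $x_0$ the residual of $Q_0$ is $2\Lambda$, and that of $Q_1$ is at most $R/2$. Hence the first cut is $t\ge0$, and $x_1=(y_0,0)$.

We show by induction that $x_{j+1}=(y_j,0)$ for $j\le T$. The cuts defining $x_{j+1}$ are $t\ge0$ and $M_i(y)\le2t$ for $i<j$, and $(y_j,0)$ satisfies them. Write $-y_j=\sum_i\lambda_ig_i$ as in Claim 2 above. Taking the inner product with $u$ gives $\sum_i\lambda_i\le\Lambda$. Thus
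$$x_0-(y_j,0)=\sum_i\lambda_i(g_i,-2)+2\Bigl(\Lambda-\sum_i\lambda_i\Bigr)(0,-1),$$
and Lemma 2.1(ii) completes the induction.

By (4.2), $\rho(x_{j+1})\ge1/(2\sqrt5\,\Lambda)\ge R/(16\Lambda^2)$ for $j<T$. The bound at $x_0$ is clear. □

**Remark 4.1.** Choose $m$ proportional to $\log(1/\varepsilon)$. Theorems 3.3 and 4.1(i) then show that, for $\theta=1$, $\ell=1$ and $R\le1$, the worst-case number of iterations needed to reach residual $\varepsilon$ in $\mathbb R^d$ is $\Theta(\log^d(1/\varepsilon))$. By part (ii), even a uniform linear error bound can lower the exponent by at most one. The exponent in Corollary 3.1 is also exact: take $\varphi=\|\cdot\|^2$, $G=\max_iM_i$ and the unit ball as $S$.

### 4.2. Projecting after every operator can be much slower

**Theorem 4.2.** *For every sufficiently large $n$ there are $1$-cocoercive operators $F_0,F_1$ on $\mathbb R^3$ with the following properties, where $L_i=I$ and $f_i=0$.*

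(i) *We have $\operatorname{dist}(0,\Xi)=1$, and $\operatorname{dist}(x,\Xi)=\|F_1(x)\|$ for all $x$.*

(ii) *The iteration (1.2) with $x_0=0$ and $c(j)=j\bmod2$ satisfies $\operatorname{dist}(x_j,\Xi)\ge n^{-9}/5$ for all $j\le n$.*

*Proof.* Put
$$\delta=\frac1n,\qquad r=\delta^6,\qquad s=\frac{\delta^8}2,\qquad q=1-\frac{\delta}{2(1+\delta)} .$$
All implied constants below are absolute. For $x=(y,t)\in\mathbb R^2\times\mathbb R$, call $y$ the *horizontal part* and $1-t$ the *depth* of $x$.

Let $U=\{(y,1):\|y\|\le r-s\}$ and $F_1=I-P_U$. Then $S_1=(I+P_U)/2$, and an $F_1$-step at $x$ adds the half-space
$$\{a:\langle x-P_Ux,a-x\rangle+\tfrac14\|x-P_Ux\|^2\le0\}. \tag{4.3}$$
We first prescribe the half-spaces of the $F_0$-steps, and then construct an operator $F_0$ that produces them.

In a first phase, at a point of the vertical axis with depth $g>\delta^9$, the $F_0$-step adds the half-space of points of depth at most $qg$. The iterates stay on the axis, and their depth is multiplied alternately by $q$ and $3/4$. Let $e_0$ be the first iterate of even index whose depth $g_0$ is at most $\delta^9$. Then $g_0\ge\delta^9/2$.

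In the second phase, the $F_0$-steps lead the iterates around the rim of $U$. For $1\le k\le n$, put
$$g_k=g_0q^k,\qquad o_k=(r\cos k\delta,\ r\sin k\delta,\ 1-g_k),\qquad B_k=\{a:\langle o_k,a-o_k\rangle\ge0\}.$$
Then
$$\delta^9/4\le g_k\le\delta^9\le s,\qquad g_{k-1}-g_k\ge\delta^{10}/12 .$$
At $e_{k-1}$ the $F_0$-step adds $B_k$. We denote by $e_k$ the iterate produced by the following $F_1$-step.

**Claim 1.** *The iterate after $e_{k-1}$ is $o_k$. The point $e_k$ has horizontal part $O(r)$ and depth $g_k+O(r^2)$.*

We argue by induction on $k$. The half-space (4.3) at $o_j$ is
$$D_j=\bigl\{a:\langle(s\cos j\delta,\ s\sin j\delta,\ -g_j),\ a-o_j\rangle+\tfrac14(s^2+g_j^2)\le0\bigr\}.$$
Let $1\le j<k$. We have $o_k\in B_j$ because
$$\langle o_j,o_k-o_j\rangle\ge(1-g_j)(g_j-g_k)-2r^2>0 .$$
We have $o_k\in D_j$ because the expression defining $D_j$ is at most $-sr(1-\cos\delta)+s^2/2\le0$ at $o_k$. The point $o_k$ also lies in the half-spaces of the first phase. Since it has least norm in $B_k$, it is the next iterate.

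The point $o_k'=(0,0,1-g_k+2r^2)$ lies in the half-spaces of the first phase. For $j\le k$ it lies in $B_j$, because $2r^2(1-g_j)\ge r^2$, and in $D_j$, because $-sr+s^2/2\le0$. Hence $\|o_k\|\le\|e_k\|\le\|o_k'\|$, and Lemma 2.1(i) gives
$$\|e_k-o_k\|^2\le\|o_k'\|^2-\|o_k\|^2=O(r^2).$$
So $e_k$ has horizontal part $O(r)$. Since $\|e_k\|=1-g_k+O(r^2)$, its depth is as claimed.

**Claim 2.** *There is a $1$-cocoercive operator $F_0$ that vanishes on $U$ and produces the prescribed half-spaces.*

For each iterate $x$ at which an $F_0$-step was prescribed, let $w$ be its reflection in the boundary of the prescribed half-space, and put $F_0(w)=x-w$. Put also $F_0=0$ on $U$. We check cocoercivity on these points.

If $w$ belongs to $U$ or comes from the first phase, then exactly
$$F_0(w)=(0,0,-\delta\operatorname{depth}(w)). \tag{4.4}$$
For $0\le k<n$, the reflection of $e_k$ is $w_k=e_k+t_ko_{k+1}/\|o_{k+1}\|$. By Claim 1,
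$$t_k=\frac{2\langle o_{k+1},o_{k+1}-e_k\rangle}{\|o_{k+1}\|}=\frac{\delta g_k}{1+\delta}+O(\delta^{12})>0 .$$
Thus $w_k$ has horizontal part $O(\delta^6)$ and depth $g_k/(1+\delta)+O(\delta^{12})$. Equation (4.4) holds at $w_k$ up to an error $O(\delta^{16})$ in the horizontal part and $O(\delta^{12})$ in the third coordinate.

Take two of these points $w,w'$, and let $\Delta$ be the absolute difference of their depths. If neither is a $w_k$, then (4.4) gives
$$\langle F_0w-F_0w',w-w'\rangle=\delta\Delta^2\ge\|F_0w-F_0w'\|^2 .$$
Otherwise $\Delta\ge c\,\delta^{10}$ for an absolute constant $c>0$, and
$$\langle F_0w-F_0w',w-w'\rangle\ge\delta\Delta^2-O(\delta^{12}\Delta)-O(\delta^{22})=(1-O(\delta))\,\delta\Delta^2,$$
while $\|F_0w-F_0w'\|^2=O(\delta^2\Delta^2)$.

So for large $n$ the operator $F_0$ is well defined and $1$-cocoercive on these points. We extend it by Lemma 2.3. Since $w+F_0(w)=x$, we have $S_0(x)=w$, and (1.2) adds exactly the prescribed half-space. This proves the claim.

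Now $\Xi=U$, which gives (i). We have described at least $2n$ iterates, and each has depth at least $\delta^9/4-O(\delta^{12})$. This gives (ii). □

**Remark 4.2.** These problems satisfy (3.4) with $\kappa_0=\ell=\gamma=R=1$. Algorithm 1 therefore solves all of them to accuracy $\varepsilon$ in $O(\log^3(1/\varepsilon))$ iterations, while (1.2) needs $\Omega(\varepsilon^{-1/9})$ in the worst case. The equation $F_0(x)=0$ is redundant, and its cuts are valid. The delay arises because these shallow cuts violate (C2).

## 5. Conclusions

In fixed dimension $d$, the shrinking projection algorithm that uses the supporting half-space of the most violated constraint solves consistent split feasibility problems to residual $\varepsilon$ in $\Theta(\log^d(1/\varepsilon))$ iterations in the worst case. An upper bound of the same order holds in norm for split cocoercive equations with a linear error bound, provided that the deepest cut is selected. It fails for the cyclic iteration (1.2).

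Several points remain open. We proved the matching lower bound only for $\theta=1$. Under a uniform linear error bound and for $d\ge2$, we know only that the exponent for that algorithm lies between $d-1$ and $d$. We do not know whether (1.2) can be polynomially slow when every cost operator has the form $I-P_{Q_i}$, or when every operator is affine, as in the experiments of [9]. Finally, we have not tried to optimize the dependence of the constants on $d$.
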